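\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mask}{\texttt{<MASK>}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable Confidentiality without Screening:\\ A Tight Trade-off between Data and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redaction keeps a secret out of a language model only if a screening policy finds it. For the secrets that the policy misses, training falls back on differential privacy, which hides whole documents. We determine how much cheaper it is to hide only every span of $\ell$ tokens. For a vocabulary of size $V$, a model with $d$ parameters and a trainer that makes $T$ gradient evaluations, we prove that
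\[
\Theta\Big(\frac{\ell\ln V}{\epsilon}\sqrt{\frac{d}{\ln T}}\Big)
\]
documents are necessary and sufficient to estimate a gradient, or to minimize a convex loss, to constant accuracy with $\epsilon$-confidentiality. This holds for $T$ ranging from polynomial in $V^\ell$ to nearly exponential in $d$. The upper bound comes from a new method, \textbf{L}ocal \textbf{E}dit \textbf{S}earch (LES), which has $\delta=0$ and assumes nothing about how the gradient depends on the text. The lower bound is unconditional for black-box access to gradients, and holds for an explicit language model under a cryptographic assumption. It also shows that redaction followed by differential privacy is optimal when the missed secrets are too numerous to enumerate.
\end{abstract}

\section{Introduction}

Language models can reproduce sensitive strings from their training data \citep{carlini}. Differential privacy (DP) prevents this by hiding each training document entirely \citep{dwork,abadi}. With $d$ parameters and long documents, estimating even one clipped gradient to constant accuracy then takes $\Theta(\sqrt{d\ln(1/\delta)}/\epsilon)$ documents \citep{su16}, or $\Theta(d/\epsilon)$ if $\delta=0$ \citep{ht}.

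A secret usually occupies only a few tokens. \citet{zhao} therefore introduced \emph{confidentiality}, which asks that the trained model have nearly the same distribution when a secret is replaced by \mask. A perfect screening policy makes this free, since one can redact before training. With an imperfect policy, any unflagged span might be a secret. Their method, CRT, then runs DP-SGD on every document that cannot be certified clean, so a missed secret of five tokens costs as much as the whole document around it.

This leaves open the question that motivated the definition. \emph{When the trainer does not know where the secrets are, is confidentiality any cheaper than DP?} A sensitivity calculation suggests that it is not, because changing one token can change a document's gradient arbitrarily.

We show that the answer depends on computation. A trainer can evaluate gradients on edited copies of its documents. With $T$ evaluations it can examine everything within about $\ln T/(\ell\ln V)$ edits of the corpus, and this radius determines the saving. We make four contributions.
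\begin{enumerate}
\item We propose LES, which gives $(\epsilon,0)$-confidentiality to every span of at most $\ell$ tokens, for any model with clipped gradients and with no screening policy (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all algorithms with black-box access to gradients (Theorem~\ref{thm:lower}). Together they determine the trade-off between data and gradient evaluations up to constant factors (Theorem~\ref{thm:main} and Table~\ref{tab:rates}).
\item We show that the amplification that CRT obtains from imperfect redaction is optimal when the missed secrets cannot be enumerated (Corollary~\ref{cor:crt}).
\item We extend the lower bound to white-box algorithms for an explicit language model, assuming pseudorandom generators (Theorem~\ref{thm:explicit}).
\end{enumerate}
We know of no earlier trade-off of this kind for a privacy notion that protects parts of a record.

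\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
What is hidden & Documents needed & Source\\
\midrule
Whole document, $\delta=0$ & $\Theta(d/\epsilon)$ & \citet{ht}\\
Whole document, $\delta>0$ & $\Theta(\sqrt{d\ln(1/\delta)}/\epsilon)$ & \citet{su16}\\
One span at a known location & $\tilde O(\sqrt{\ell\ln V\ln(1/\delta)}/\epsilon)$ & \citet{semi}\\
Every span, $T$ evaluations, $\delta\le\epsilon/T^2$ & $\Theta(\ell\ln V\sqrt{d/\ln T}/\epsilon)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Corpus size for estimating a clipped gradient to constant accuracy, for long documents.}
\label{tab:rates}
\end{table}

\section{Background \& Related Work}

Selective DP \citep{shi} and secret protection \citep{hush} assume that the trainer knows which text is sensitive. So does DP with semi-sensitive features. In that model \citet{semi} obtain bounds independent of $d$, evaluating the gradient on every value of each record's sensitive field. Our lower bound shows that no comparable amount of work suffices when the location is unknown.

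Protecting every span is an instance of Blowfish privacy \citep{blowfish}, and is close to per-attribute DP. The closest earlier work is that of \citet{granular}. They improve on DP for marginals, histograms and robust halfspaces, and for queries that change little when one attribute changes. For an arbitrary gradient map their projection bound equals the DP bound. Projection mechanisms, including the pure DP mechanism of \citet{nikolov}, can replace $d$ by the length of a document, but for a black-box map they evaluate it on every possible document.

LES uses several existing ideas. Each round is an exponential mechanism \citep{mt} based on a convex form of inverse sensitivity \citep{asi}. Its density is an envelope of likelihoods discounted by distance, as in \citet{borgs} and \citet{fitz}. Releasing a random projection of the answer comes from \citet{nikolov}. The subgaussian bound on the score of a smooth density is known \citep[see][]{ac}, and lazy rejection sampling is classical \citep{devroye}. The new steps are to show that the envelope depends almost entirely on a small neighborhood of each document, and to remove its bias with a chain of projections that need only be accurate on that neighborhood.

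The lower bound uses fingerprinting \citep{buv}, in the form given by \citet{su17}, and the duplication argument of \citet{su16}. Hiding records behind keys to obtain computational lower bounds for DP goes back to \citet{dnrrv} and \citet{ullman}.

\section{The LES Method and Theory}

\subsection{Formally defining the problem}

The vocabulary has $V\ge3$ tokens, one of which is \mask. Let $\cX$ be the set of documents with at most $L$ tokens. A corpus is $D=(x_1,\dots,x_n)\in\cX^n$, where $n$ is public. Fix a span length $1\le\ell\le L$.

\begin{definition}[Confidentiality, after \citealp{zhao}]\label{def:conf}
An algorithm $\cA$ is $(\epsilon,\delta)$-confidential for a set $M$ of spans if
\[
\Pr[\cA(D)\in S]\le e^\epsilon\Pr[\cA(D')\in S]+\delta
\]
for every event $S$, whenever $D'$ is obtained from $D$ by replacing one occurrence of a span in $M$ by \mask. If $M$ is not specified, it consists of all spans of at most $\ell$ tokens.
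\end{definition}

A \emph{gradient map} is any function $\phi:\cX\to\R^d$ with $\|\phi(x)\|\le1$, such as the clipped gradient of a language model at its current parameters. All norms are Euclidean. Write $\phi(D)=\frac1n\sum_i\phi(x_i)$.

\begin{definition}[Gradient estimator]
A $(T,\alpha)$-estimator receives $D$ and may evaluate $\phi$ on documents of its choice. For every $\phi$ and $D$, it makes at most $T$ evaluations in expectation and outputs $\theta$ in the unit ball with $\E\|\theta-\phi(D)\|\le\alpha$. It is confidential if Definition~\ref{def:conf} holds for every fixed $\phi$.
\end{definition}

An \emph{edit} replaces a span of at most $\ell$ tokens by another such span, staying within $\cX$. Either span may be empty. Masking a secret is one edit. Let $\dist(x,z)$ be the least number of edits that turn $x$ into $z$. This is a metric, and each document has at most $\Delta=2(L+1)(\ell+1)V^\ell$ documents within distance one. Put
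\[
b=\ln(n\Delta)>3 .
\]
For $t\ge1$ there are at most $e^{bt}$ pairs $(i,z)$ with $\dist(x_i,z)\le t$.

\subsection{Local edit search}

LES makes an output likely if it is close to the gradient of a lightly edited corpus. It does so in several rounds.

\paragraph{Soft edits.} A \emph{soft corpus} $y=(y_1,\dots,y_n)$ is a list of probability distributions on $\cX$. For a vector-valued map $\psi$ on $\cX$, let
\[
\psi(y)=\frac1n\sum_i\E_{z\sim y_i}\psi(z),\qquad
\cost_D(y)=\sum_i\E_{z\sim y_i}\dist(x_i,z).
\]
For $u\in[0,\infty]$, let $\cY_u$ be the set of soft corpora in which every $y_i$ is supported within distance $u$ of $x_i$. Thus $\cY_u=\{D\}$ for $u<1$, and $\cY_\infty$ does not depend on $D$.

\paragraph{One round.} A round takes maps $\psi:\cX\to\R^m$ and $\psi':\cX\to\R^{m'}$ with norms at most $2$, an \emph{anchor} $o'\in\R^{m'}$, and parameters $\sigma,\eta,R>0$. Define
\begin{equation}\label{eq:H}
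H_u(o)=\min_{y\in\cY_u}\Big\{\frac{\|o-\psi(y)\|^2}{2\sigma^2}
+\frac{n\eta R}{8}\,\|\psi'(y)-o'\|+\eta\cost_D(y)\Big\}.
\end{equation}
Let $Z_u=\int e^{-H_u}$, and let $P_u$ be the distribution on $\R^m$ with density $e^{-H_u}/Z_u$. The round outputs a sample from $P_\infty$.

\paragraph{Lazy sampling.} The function $H_\infty$ involves every document in $\cX$. To avoid evaluating them all, write
\[
e^{-H_\infty}=e^{-H_R}+\sum_{u>R}\big(e^{-H_u}-e^{-H_{u-1}}\big),
\]
where $u$ ranges over integers. Every term is nonnegative. Propose term $u>R$ with probability $e^{-2bu}$, and the first term with the remaining probability $p_0$. Always accept the first term. Accept term $u$ with probability
\begin{equation}\label{eq:accept}
p_0\,e^{2bu}\,(Z_u-Z_{u-1})/Z_R .
\end{equation}
Repeat until a term is accepted, and then sample from the density proportional to it. Handling term $u$ requires evaluations only within distance $u$ of the corpus.

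\paragraph{Anchors.} The minimizer in \eqref{eq:H} may edit every document, and this can bias the output. The anchor term limits the bias by tying the edited corpus to a lower-dimensional projection released in the preceding round. Algorithm~\ref{alg:les} starts from a projection so small that, with high probability, no document is edited. There $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{Corpus $D$, access to $\phi$, parameters $\epsilon,\alpha,T$}
$a_k\leftarrow\alpha/(16k^2)$ and $\eta_k\leftarrow\epsilon/(4k^2)$ for $k\ge1$\\
$R_1\leftarrow\ln T/(2b)$ and $R_{k+1}\leftarrow a_kR_k/32$; let $K$ be the first $k$ with $R_k<1$\\
$d_1\leftarrow d$, \ $\psi_1\leftarrow\phi$, \ $\psi_{K+1}\leftarrow0$, \ $o_{K+1}\leftarrow0$\\
\For{$k=1,\dots,K-1$}{
$d_{k+1}\leftarrow\lceil C_0bR_k/a_k^2\rceil$\\
Draw $\Pi_{k+1}\in\R^{d_{k+1}\times d}$ with independent $N(0,1/d_{k+1})$ entries\\
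Let $\psi_{k+1}(z)$ be $\Pi_{k+1}\phi(z)$ clipped to norm $2$}
\For{$k=K,\dots,1$}{
$\sigma_k\leftarrow a_k/(2\sqrt{d_k+b})$\\
$o_k\leftarrow$ one round with $(\psi,\psi',o',\sigma,\eta,R)=(\psi_k,\psi_{k+1},o_{k+1},\sigma_k,\eta_k,R_k)$}
\Return the projection of $o_1$ onto the unit ball
\caption{LES}\label{alg:les}
\end{algorithm}

\subsection{Theoretical analysis}

We first analyze one round. All proofs are in the appendix.

\begin{proposition}[Confidentiality of a round]\label{prop:conf}
One edit to $D$ changes the density of $P_\infty$ by a factor of at most $e^{2\eta}$ at every point.
\end{proposition}

The main observation is that a round almost never uses a long chain of edits. Put
\[
\rho=\frac{256\,b}{(n\eta\sigma)^2},
\]
and assume $R\ge4\rho$ in the next three propositions. For a minimizer $y^*$ in \eqref{eq:H}, define the \emph{score} $s=(o-\psi(y^*))/\sigma^2$. For an integer $t\ge1$, let $B_t$ be the event that
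\[
|\ip{s}{\psi(z)-\psi(x_i)}|>n\eta\sqrt{\rho t}
\quad\text{for some $i$ and $z$ with }\dist(x_i,z)=t .
\]

\begin{proposition}[Locality]\label{prop:local}
Let $u\in[0,\infty]$ and $o\sim P_u$.
\begin{enumerate}
\item For every $h\in\R^m$, $\E e^{\ip hs}\le e^{\|h\|^2/(2\sigma^2)}$.
\item For every $t\ge1$, $\Pr[B_t]\le2e^{-7bt}$.
\item If some $y_i^*$ gives positive mass to a document at distance $t>R$ from $x_i$, then $B_t$ occurs.
\end{enumerate}
\end{proposition}

The chance of needing distance $t$ thus falls faster than the cost of searching to distance $t$ grows.

\begin{proposition}[Cost of a round]\label{prop:lazy}
Lazy sampling returns an exact sample from $P_\infty$ and evaluates at most $4e^{b\max\{R,1\}}$ documents in expectation. For $u\ge R$, the total variation distance between $P_u$ and $P_\infty$ is at most $3e^{-7bu}$.
\end{proposition}

\begin{proposition}[Accuracy of a round]\label{prop:acc}
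With probability at least $1-2e^{-b}$ over $o\sim P_\infty$, every minimizer $y^*$ lies in $\cY_R$, satisfies $\|o-\psi(y^*)\|\le2\sigma\sqrt{m+b}$, and satisfies
\[
\|\psi'(y^*)-o'\|\le\|\psi'(y')-o'\|+\frac{16R'+4\rho}{R}
\qquad\text{for all $R'\ge0$ and }y'\in\cY_{R'} .
\]
\end{proposition}

Combining the rounds gives the guarantee for LES.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $\epsilon,\alpha\in(0,1]$, $T\ge(n\Delta)^2$ and
\begin{equation}\label{eq:n}
n\ge\frac{Cb}{\epsilon}\Big(\frac1{\alpha^{3/2}}\sqrt{\frac d{\ln T}}+\frac{(\ln\ln T)^8}{\alpha^3}\Big).
\end{equation}
\begin{enumerate}
\item LES is an $(\epsilon,0)$-confidential $(T,\alpha)$-estimator. More generally, any $j$ edits to $D$ change the probability of any event by a factor of at most $e^{j\epsilon}$.
\item If every round samples from $P_{R_1}$ in place of $P_\infty$, the result is an $(\epsilon,T^{-3})$-confidential $(T,\alpha)$-estimator that never evaluates more than $\sqrt T$ documents.
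\end{enumerate}
\end{theorem}

Already at $T=(n\Delta)^2$ and constant accuracy, LES needs only $\tilde O((\sqrt{bd}+b)/\epsilon)$ documents, whereas pure DP needs $\Omega(d/\epsilon)$. The lower bound comes next. It requires confidentiality only for a chosen set of spans, so it also applies when a screening policy removes the others.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M$ be a set of at least two spans of length $\ell$, none containing \mask. Let $\epsilon>0$, $T\ge1$, $d\ge2$ and $\ln d\le\Lambda\le d/3000$, and put
\[
r=\Big\lceil\frac{\ln T+2\Lambda}{\ln|M|}\Big\rceil .
\]
Suppose that $r\ell\le L$, $r\epsilon\le\Lambda$ and $\delta\le\epsilon e^{-2\Lambda}$. Every $(T,1/6)$-estimator that is $(\epsilon,\delta)$-confidential for $M$ has
\[
n\ge\frac{\sqrt{d\Lambda}}{36\,r\epsilon}.
\]
This holds even if accuracy is required only when every document is a concatenation of spans from $M$.
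\end{theorem}

The two bounds meet, and they extend from one gradient to training. In \emph{convex training}, the losses $f(\cdot\,;x)$ are convex and $1$-Lipschitz on the unit ball of $\R^d$. The algorithm makes $T$ value or subgradient evaluations in expectation, and must have expected excess empirical loss at most $\alpha$.

\begin{theorem}[The trade-off]\label{thm:main}
For each $\alpha\in(0,1/6]$ there is a constant $C_\alpha$ such that the following holds. Let $\epsilon\le1$, $V^\ell\ge Ld/\epsilon$, $0\le\delta\le\epsilon/T^2$ and
\[
C_\alpha\,\ell\ln V\le\ln T\le\frac1{C_\alpha}\min\Big\{L\ln V,\ \frac d{\ln^{16}(ed)}\Big\}.
\]
The least $n$ for which an $(\epsilon,\delta)$-confidential $(T,\alpha)$-estimator exists is
\[
\Theta_\alpha\Big(\frac{\ell\ln V}{\epsilon}\sqrt{\frac d{\ln T}}\Big).
\]
The same formula holds for convex training.
\end{theorem}

The condition $V^\ell\ge Ld/\epsilon$ makes $b$ comparable to $\ell\ln V$. With a vocabulary of $50{,}000$, it holds for three-token secrets whenever $Ld/\epsilon\le10^{14}$. For shorter secrets, the leading terms of Theorems~\ref{thm:upper} and~\ref{thm:lower} still agree up to the logarithmic factor $b/(\ell\ln V)$.

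\section{What Screening Is Worth}

\paragraph{Knowing the location.} If each document has one sensitive span at a known location, the method of \citet{semi} uses $nV^\ell$ evaluations per gradient and a corpus size independent of $d$. By Theorem~\ref{thm:main}, a trainer without this knowledge needs $\ln T=\Theta(d(\ell\ln V)^2/(n\epsilon)^2)$. Reliable screening therefore replaces a search that is exponential in $d/n^2$.

\paragraph{Imperfect screening.} For a prior $\mu$ on a secret, \citet{zhao} call an algorithm \emph{Bayesian confidential} if the inequality in Definition~\ref{def:conf} holds when the secret in $D$ is drawn from $\mu$. Suppose that a policy misses secrets from $\mu$ with probability at most $\gamma$. They show that redaction followed by an $(\epsilon_0,\delta_0)$-DP algorithm has Bayesian parameters $(\ln(1+\gamma(e^{\epsilon_0}-1)),\gamma\delta_0)$. Taking $\epsilon_0=\ln(1+(e-1)/\gamma)$ and the Gaussian mechanism gives $(1,\delta)$-Bayesian confidentiality and constant accuracy on the redacted corpus with
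\[
n=O\Big(\frac{\sqrt{d\ln(\gamma/\delta)}}{1+\ln(1/\gamma)}\Big),
\]
provided $\epsilon_0=O(\ln(\gamma/\delta))$. This cannot be improved when there are many missed spans.

\begin{corollary}[Optimality of CRT for long secrets]\label{cor:crt}
Suppose that a policy always catches some span, and flags nothing in documents built from masks and spans of a set $M$ as in Theorem~\ref{thm:lower}. Let $\gamma\in(0,1]$, $d\ge2$ and $\Lambda=\frac12\ln(\gamma/\delta)$. Assume that $|M|\ge T\gamma/\delta$ and
\[
\max\{\ln d,\ 1+\ln(1/\gamma)\}\le\Lambda\le d/3000 .
\]
Let $\cA$ make $T$ evaluations in expectation and have expected error at most $1/6$ on corpora that the policy leaves unchanged. If $\cA$ is $(1,\delta)$-Bayesian confidential for every prior with miss rate at most $\gamma$, then
\[
n\ge\frac{\sqrt{d\Lambda}}{36\,(1+\ln(1/\gamma))}.
\]
\end{corollary}

\paragraph{Reading the model's code.} The lower bound does not depend on treating gradients as a black box. Let $G:M^r\to\{\pm1\}^d$. Consider documents $(w,c)$ consisting of a key $w\in M^r$ and a body $c\in\{\pm1\}^d$, written with two ordinary tokens. Define
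\[
\phi_G(w,c)=\frac{G(w)\odot c}{\sqrt d},
\]
where $\odot$ is the coordinatewise product, and let $\phi_G$ vanish on other documents. Up to scaling, this is the gradient at $\theta=0$ of the log loss of a language model that predicts the $t$-th body token with logit $\theta_tG(w)_t$.

\begin{theorem}[Lower bound for an explicit model]\label{thm:explicit}
Let $M,d,\Lambda$ be as in Theorem~\ref{thm:lower}. Let $r\ge1$ be an integer with $r\ell+d\le L$ and $r\epsilon\le\Lambda$, and let $\delta\le\epsilon e^{-2\Lambda}$. Suppose that no circuit of size $(TnL\ln V)^{C}$ distinguishes $G(w)$, for uniform $w$, from a uniform string with advantage above $e^{-2\Lambda}$, where $C$ is a sufficiently large absolute constant. If $\cA$ runs in time $T$, is $(\epsilon,\delta)$-confidential for $M$, and estimates $\phi_G(D)$ in the unit ball with expected error at most $1/6$, then $n\ge\sqrt{d\Lambda}/(36r\epsilon)$.
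\end{theorem}

If $G$ has security exponential in its seed length and $T\ge\max\{nL,V^\ell\}$, one can take $\Lambda=\ln T$ and $r=O(\ln T/\ln|M|)$. This recovers the lower bound of Theorem~\ref{thm:main} for running time.

\section{Conclusion}

Without reliable screening, the advantage of confidentiality over DP depends on how far the trainer can search around its documents. We have determined this dependence up to constant factors, for constant accuracy and $\delta\le\epsilon/T^2$.

Three questions remain. We have not determined the optimal dependence on $\alpha$. When $\ln(1/\delta)$ is much smaller than $\ln T$, our bounds differ by a factor of about $\sqrt{\ln T/\ln(1/\delta)}$. Finally, Theorem~\ref{thm:upper} counts gradient evaluations only. Each round of its second variant samples a log-concave density defined by a convex program with at most $\sqrt T$ variables, so standard samplers apply \citep{lv}. We do not bound the other computation needed for exactly $\delta=0$.

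\section{Broader Impact}

These results concern worst-case gradient maps. We report no experiments, and LES is not practical for present language models. The lower bounds indicate that a practical improvement on DP must rely on dependable screening or on the structure of a particular model. Confidentiality also does not protect information that can be inferred from the unmasked context.

\appendix
\section{Appendix}

\subsection{Proofs for one round}

The set $\cY_u$ is compact and convex. The objective in \eqref{eq:H} is convex in $y$, and its first term is strictly convex in $\psi(y)$. Hence a minimizer $y^*$ exists and $\psi(y^*)$ is unique. As a function of $o$, the point $\psi(y^*)$ is a proximal map, so the score is continuous. Also $H_u(o)\ge(\|o\|-2)_+^2/(2\sigma^2)$, so $Z_u$ is finite.

Write $\kappa=n\eta R/8$. First-order optimality along the segment from $y^*$ to any $y\in\cY_u$ gives
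\begin{equation}\label{eq:opt}
\kappa\|\psi'(y^*)-o'\|+\eta\cost_D(y^*)
\le\kappa\|\psi'(y)-o'\|+\eta\cost_D(y)+\ip s{\psi(y^*)-\psi(y)} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
By the triangle inequality, one edit changes $\cost_D(y)$ by at most $1$ for every $y$. Since $\cY_\infty$ does not depend on $D$, it changes $H_\infty$ by at most $\eta$ everywhere. Both $e^{-H_\infty}$ and $Z_\infty$ therefore change by a factor of at most $e^\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Using the minimizer for $o$ as a candidate for $o-h$ gives
\[
H_u(o-h)\le H_u(o)-\ip hs+\frac{\|h\|^2}{2\sigma^2}.
\]
Negate, exponentiate and integrate over $o$. This yields $Z_u\ge Z_u\,e^{-\|h\|^2/(2\sigma^2)}\,\E e^{\ip hs}$, which is the first claim.

For a fixed $v$ with $\|v\|\le4$, the Chernoff bound now gives
\[
\Pr\big[|\ip sv|>n\eta\sqrt{\rho t}\big]\le2\exp\big(-(n\eta\sigma)^2\rho t/32\big)=2e^{-8bt}.
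\]
A union bound over at most $e^{bt}$ pairs $(i,z)$ proves the second claim.

For the third, suppose that $y_i^*$ gives mass $w>0$ to $z$, where $\dist(x_i,z)=t>R$. Obtain $y\in\cY_u$ by moving this mass to $x_i$. The cost falls by $wt$, and $\|\psi'(y)-\psi'(y^*)\|\le4w/n$. By \eqref{eq:opt},
\[
\eta wt\le\frac{4\kappa w}n+\frac wn\ip s{\psi(z)-\psi(x_i)} .
\]
Since $t>R\ge4\rho$, it follows that
\[
\ip s{\psi(z)-\psi(x_i)}\ge n\eta(t-R/2)>n\eta t/2>n\eta\sqrt{\rho t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
Let $t>R$ be an integer. If $H_t(o)<H_{t-1}(o)$, the minimizer over $\cY_t$ uses a document at distance exactly $t$. Proposition~\ref{prop:local}, applied to $P_t$, therefore gives
\begin{equation}\label{eq:inc}
Z_t-Z_{t-1}\le Z_t\,P_t(B_t)\le2e^{-7bt}Z_\infty .
\end{equation}
Summing over $t>u\ge R$ gives $1-Z_u/Z_\infty\le3e^{-7b(\lfloor u\rfloor+1)}$. Since $e^{-H_u}\le e^{-H_\infty}$, this bounds the total variation distance. It also shows that $Z_\infty\le2Z_R$.

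By \eqref{eq:inc}, the quantity \eqref{eq:accept} is at most $4e^{-5bu}<1$, so it is a probability. In one trial, each term is proposed and accepted with probability $p_0/Z_R$ times its integral. The output therefore has density proportional to $e^{-H_\infty}$.

Each trial succeeds with probability at least $p_0\ge1/2$. Its expected number of evaluations is at most
\[
e^{b\max\{R,1\}}+\sum_{u\ge1}e^{-2bu}e^{bu}\le2e^{b\max\{R,1\}}.
\]
Wald's identity completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
Apply the first part of Proposition~\ref{prop:local} with $h=\sigma g/\sqrt2$, and average over $g\sim N(0,I_m)$. This gives $\E e^{\sigma^2\|s\|^2/4}\le2^{m/2}$. By Markov's inequality, except with probability $e^{-b}$,
\[
\|o-\psi(y^*)\|=\sigma^2\|s\|\le2\sigma\sqrt{m+b}.
\]

Except with probability $\sum_{t\ge1}2e^{-7bt}\le e^{-b}$, no $B_t$ occurs. In that case $y^*\in\cY_R$. Since $\sqrt{\rho t}\le t+\rho/4$, we also have
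\[
|\ip s{\psi(z)-\psi(x_i)}|\le n\eta\,(\dist(x_i,z)+\rho/4)
\quad\text{for all $i$ and $z$.}
\]
Averaging shows that $|\ip s{\psi(y)-\psi(D)}|\le\eta\cost_D(y)+n\eta\rho/4$ for every soft corpus $y$. Apply this to $y^*$ and to $y'$ in \eqref{eq:opt}. The terms $\eta\cost_D(y^*)$ cancel, leaving
\[
\kappa\|\psi'(y^*)-o'\|\le\kappa\|\psi'(y')-o'\|+2\eta\cost_D(y')+n\eta\rho/2 .
\]
Use $\cost_D(y')\le nR'$ and divide by $\kappa=n\eta R/8$.
\end{proof}

\subsection{Proof of the upper bound}

We use the matrix deviation inequality of \citet{liaw}. Let $\Pi\in\R^{m\times d}$ have independent $N(0,1/m)$ entries, and let $S\subset\R^d$ be bounded and symmetric. For every $\tau\ge0$, with probability at least $1-2e^{-\tau^2}$,
\begin{equation}\label{eq:jl}
\sup_{v\in S}\big|\|\Pi v\|-\|v\|\big|
\le\frac{C_1}{\sqrt m}\Big(\E_g\sup_{v\in S}\ip gv+\tau\sup_{v\in S}\|v\|\Big),
\end{equation}
where $g\sim N(0,I_d)$ and $C_1$ is an absolute constant.

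\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Parameters.} We have $R_1\ge1$ and $2\le K\le2+\log_2R_1=O(\ln\ln T)$. By \eqref{eq:n} with $C$ large,
\begin{equation}\label{eq:K}
\sqrt T\ge n\ge32K/\alpha .
\end{equation}
Let $\rho_k$ be the value of $\rho$ in round $k$. We claim that
\begin{equation}\label{eq:rho}
\rho_k\le a_kR_k/8,\qquad\text{equivalently}\qquad
n^2\ge\frac{8192\,b\,(d_k+b)}{\eta_k^2a_k^3R_k}.
\end{equation}
For $k=1$ the right side is $O(b^2(1+d/\ln T)/(\epsilon^2\alpha^3))$. For $k\ge2$ we have $R_{k-1}\ge1$, so
\[
d_k+b=O(bR_{k-1}/a_{k-1}^2)=O(bR_k/a_k^3).
\]
The right side of \eqref{eq:rho} is then $O(b^2k^{16}/(\epsilon^2\alpha^6))$. In both cases \eqref{eq:n} implies the claim. In particular $R_k\ge4\rho_k$, so the propositions apply to every round, whatever the projections and earlier outputs are.

\emph{Confidentiality.} The projections are independent of $D$. By Proposition~\ref{prop:conf}, one edit changes the joint density of $(o_K,\dots,o_1)$ by a factor of at most $\exp(\sum_k2\eta_k)\le e^\epsilon$. Iterating gives the statement for $j$ edits.

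\emph{Evaluations.} One evaluation of $\phi(z)$ determines every $\psi_k(z)$. By Proposition~\ref{prop:lazy} and \eqref{eq:K}, the expected total is at most $4Ke^{bR_1}=4K\sqrt T\le T$.

\emph{Accuracy.} Fix $k<K$. Let $Q_k$ be the convex hull of $0$ and the vectors $\phi(z)$ with $z$ within distance $R_k$ of some $x_i$. There are at most $e^{bR_k}$ such vectors, so $S=Q_k-Q_k$ satisfies $\E_g\sup_{v\in S}\ip gv=O(\sqrt{bR_k})$. This set does not depend on the projections. Apply \eqref{eq:jl} with $\tau=\sqrt b$. If $C_0$ is large, then except with probability $2e^{-b}$, the matrix $\Pi_{k+1}$ preserves all norms in $S$ to within $a_k$. No clipping then occurs within distance $R_k$ of the corpus, and
\begin{equation}\label{eq:iso}
\|\phi(y)-\phi(y')\|\le\|\psi_{k+1}(y)-\psi_{k+1}(y')\|+a_k
\qquad\text{for all }y,y'\in\cY_{R_k}.
\end{equation}

Suppose that \eqref{eq:iso} holds for all $k<K$, and that the conclusion of Proposition~\ref{prop:acc} holds in all rounds. This fails with probability at most $4Ke^{-b}\le4K/n\le\alpha/8$. Let $y^{(k)}$ be a minimizer in round $k$. Then
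\[
y^{(k)}\in\cY_{R_k},\qquad\|\psi_k(y^{(k)})-o_k\|\le a_k .
\]
Since $R_K<1$, we have $y^{(K)}=D$. For $k<K$, take $y'=y^{(k+1)}$ in Proposition~\ref{prop:acc}. By \eqref{eq:rho} and the definition of $R_{k+1}$,
\[
\|\psi_{k+1}(y^{(k)})-o_{k+1}\|\le a_{k+1}+\frac{16R_{k+1}+4\rho_k}{R_k}\le2a_k .
\]
Hence $\|\psi_{k+1}(y^{(k)})-\psi_{k+1}(y^{(k+1)})\|\le3a_k$. By \eqref{eq:iso}, $\|\phi(y^{(k)})-\phi(y^{(k+1)})\|\le4a_k$. Summing over the rounds,
\[
\|o_1-\phi(D)\|\le a_1+4\sum_{k\ge1}a_k<\alpha/2 .
\]
Projection onto the unit ball does not increase this error, and the error after projection is always at most $2$. The expected error is therefore at most $3\alpha/4$.

\emph{The second variant.} It evaluates only documents within distance $R_1$ of the corpus, and there are at most $\sqrt T$ of them. By Proposition~\ref{prop:lazy}, it can be coupled with LES round by round so that the outputs differ with probability at most $\zeta=3KT^{-7/2}$. It is thus $(\epsilon,(1+e^\epsilon)\zeta)$-confidential and has expected error at most $3\alpha/4+2\zeta$. By \eqref{eq:K}, $(1+e^\epsilon)\zeta\le T^{-3}$ and $2\zeta\le\alpha/4$.
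\end{proof}

\subsection{Proofs of the lower bounds and the trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use only the following consequence of accuracy: the output $\theta$ lies in the unit ball and
\begin{equation}\label{eq:corr}
\E\ip\theta{\phi(D)}\ge\|\phi(D)\|^2-1/6 .
\end{equation}
Put $k=\lfloor\Lambda/(r\epsilon)\rfloor\ge\Lambda/(2r\epsilon)$. Split the $n$ positions into $m=\lceil n/k\rceil$ groups of size at most $k$, and let $\lambda_j$ be the fraction of positions in group $j$. Since $n\ge k(m-1)$, it suffices to prove
\begin{equation}\label{eq:m}
m-1\ge\tfrac1{18}\sqrt{d/\Lambda}.
\end{equation}
The hypotheses force $d>3000$ and $\Lambda>1$, so \eqref{eq:m} is immediate if $m>\sqrt d$. Assume $m\le\sqrt d$.

\emph{The instance.} Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $v_1,\dots,v_m\in\{\pm1\}^d$ with independent entries and mean $p$. Independently, draw distinct keys $w_1,\dots,w_m$ uniformly from $M^r$. This is possible because $|M|^r\ge Te^{2\Lambda}\ge2m$. Every document in group $j$ is $w_j$. Set $\phi(w_j)=v_j/\sqrt d$, and let $\phi$ vanish elsewhere. Define $W_j=\ip\theta{v_j-p}$.

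\emph{Accuracy makes the $W_j$ large.} Let $g_t(p)=\E[\theta_t\mid p]$, which is a polynomial in $p$. Differentiating the likelihood gives
\[
(1-p_t^2)\frac{\partial g_t}{\partial p_t}=\E\Big[\theta_t\sum_j(v_{jt}-p_t)\,\Big|\,p\Big].
\]
Integrate by parts in $p_t$ and sum over $t$ to obtain $\sum_j\E W_j=2\,\E\ip\theta p$. We also have
\[
\sqrt d\,\phi(D)=p+\sum_j\lambda_j(v_j-p),
\qquad
\E\|\phi(D)\|^2\ge\E\|p\|^2/d=1/3 .
\]
Together with \eqref{eq:corr}, these give
\begin{equation}\label{eq:fp}
\sum_{j=1}^m\big(\tfrac12+\lambda_j\big)\E W_j=\sqrt d\;\E\ip\theta{\phi(D)}\ge\sqrt d/6 .
\end{equation}

\emph{Confidentiality makes each $W_j$ small.} Fix $j$, and let $F$ be the event $W_j>2\sqrt\Lambda$. Obtain $D_j$ by masking all $r$ spans of every document in group $j$. Obtain $\phi_j$ from $\phi$ by setting its value at $w_j$ to zero. Let $\Pr_0$, $\Pr_1$ and $\Pr_2$ refer to runs on $(D,\phi)$, $(D_j,\phi)$ and $(D_j,\phi_j)$, respectively.

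Passing from $D$ to $D_j$ takes at most $kr\le\Lambda/\epsilon$ maskings. Fix the instance, apply Definition~\ref{def:conf} at each step, and then average over instances. This gives
\[
\Pr\nolimits_0[F]\le e^\Lambda\big(\Pr\nolimits_1[F]+\delta/\epsilon\big).
\]

The pair $(D_j,\phi_j)$ is determined by the other keys and their vectors. Given these, $w_j$ is uniform on at least $|M|^r/2$ strings and is independent of the run on $(D_j,\phi_j)$. That run makes at most $T$ evaluations in expectation, so it evaluates $w_j$ with probability at most $2T/|M|^r\le2e^{-2\Lambda}$. With the same internal randomness, the runs on $(D_j,\phi)$ and $(D_j,\phi_j)$ agree unless this happens. Hence
\begin{equation}\label{eq:hide}
\Pr\nolimits_1[F]\le\Pr\nolimits_2[F]+2e^{-2\Lambda}.
\end{equation}

In the last run, $\theta$ is independent of $v_j$ given $p$. Since $\|\theta\|\le1$, Hoeffding's inequality gives $\Pr_2[F]\le e^{-2\Lambda}$. Combining the three bounds, $\Pr_0[F]\le4e^{-\Lambda}\le4/d$. As $W_j\le2\sqrt d$ always,
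\[
\E W_j\le2\sqrt\Lambda+8/\sqrt d\le3\sqrt\Lambda .
\]

Substituting into \eqref{eq:fp} gives $3\sqrt\Lambda\,(m/2+1)\ge\sqrt d/6$, so $m-1\ge\frac19\sqrt{d/\Lambda}-3$. This implies \eqref{eq:m}, because $\sqrt{d/\Lambda}\ge54$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take $n=\lceil C'(\ell\ln V/\epsilon)\sqrt{d/\ln T}\rceil$. The assumption $V^\ell\ge Ld/\epsilon$ gives $b=O(\ell\ln V+\ln C')$. The upper limit on $T$ gives $(\ln\ln T)^8\le\sqrt{d/\ln T}$. Thus \eqref{eq:n} holds when $C'$ is large enough in terms of $\alpha$. The condition $T\ge(n\Delta)^2$ then holds when $C_\alpha$ is large enough, and Theorem~\ref{thm:upper} applies.

For convex training, run $J=\lceil4/\alpha^2\rceil$ steps of projected subgradient descent from $\theta_1=0$, with step size $1/\sqrt J$. Obtain each estimated subgradient $g_t$ from LES with parameters $(\epsilon/J,\alpha/4,T/J)$. Since $\|g_t\|\le1$, the usual telescoping argument gives $\sum_t\ip{g_t}{\theta_t-\theta^*}\le\sqrt J$ for a minimizer $\theta^*$. The average iterate therefore has expected excess loss at most $1/\sqrt J+2\cdot\alpha/4\le\alpha$. The steps compose to $(\epsilon,0)$-confidentiality, and $J$ depends only on $\alpha$.

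For the lower bound, let $M$ be all spans of length $\ell$ without \mask, and let $\Lambda=\ln T$. For large $C_\alpha$ we have $\ln d\le\Lambda\le d/3000$ and
\[
\ln T\ge\ln|M|\ge\tfrac12\ell\ln V\ge\tfrac12\ln d\ge4 .
\]
It follows that $r\le4\ln T/\ln|M|$. Hence $r\epsilon\le\Lambda$ and $r\ell\le8\ln T/\ln V\le L$. Theorem~\ref{thm:lower} gives
\[
n\ge\frac{\ell\ln V}{288\,\epsilon}\sqrt{\frac d{\ln T}} .
\]
For convex training, use the losses $f(\theta;x)=-\ip\theta{\phi(x)}$. Each value or subgradient evaluation takes one evaluation of $\phi$. Excess loss at most $1/6$ means that $\E\ip\theta{\phi(D)}\ge\|\phi(D)\|-1/6$. This implies \eqref{eq:corr}, so the same lower bound applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crt}]
Fix an occurrence of $x\in M$ in $D$, and let $D'$ mask it. Give $x$ prior probability $\gamma$, and put the remaining probability on the span that is always caught. This prior has miss rate at most $\gamma$. Bayesian confidentiality implies
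\[
\gamma\Pr[\cA(D)\in S]\le e\Pr[\cA(D')\in S]+\delta .
\]
Thus $\cA$ is $(1+\ln(1/\gamma),\delta/\gamma)$-confidential for $M$. The hypotheses of Theorem~\ref{thm:lower} hold for these parameters with $r=1$, and the policy leaves its hard corpora unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Follow the proof of Theorem~\ref{thm:lower} with independent uniform keys, and let every document in group $j$ be $(w_j,\,v_j\odot G(w_j))$. Its image under $\phi_G$ is $v_j/\sqrt d$, so \eqref{eq:fp} is unchanged. Let $D_j$ mask the keys in group $j$. The comparison between $\Pr_0$ and $\Pr_1$ is also unchanged.

Now $D_j$ depends on $w_j$ only through $G(w_j)$. Define $\Pr_2$ by replacing this string with a uniform one. The corpus is then independent of $v_j$ given $p$, so $\Pr_2[F]\le e^{-2\Lambda}$ as before.

It remains to prove \eqref{eq:hide}. If it failed, then by averaging it would fail for some fixed choice of $p$, the vectors $v_1,\dots,v_m$, the other keys and the randomness of $\cA$. Consider the circuit that builds the masked corpus from its input string, runs $\cA$, and tests the linear inequality that defines $F$. It has size polynomial in $T,n,L$ and $\ln V$, and it distinguishes $G(w_j)$ from uniform with advantage above $e^{-2\Lambda}$. This contradicts the assumption. The rest of the proof is identical.
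\end{proof}

\subsection{Details that the guarantees depend on}

\begin{enumerate}
\item The guarantee covers the output. The documents that LES evaluates, and the number of evaluations, must not be released.
\item The minimum defining $H_\infty$ ranges over all soft corpora. A fixed search radius makes the feasible set depend on $D$, which is why the second variant in Theorem~\ref{thm:upper} has $\delta>0$.
\item The projections are clipped so that Propositions~\ref{prop:local} and~\ref{prop:lazy} hold even when a projection is inaccurate. Without this, a rare bad projection could dominate the expected number of evaluations.
\item Each round is compared with the soft corpus from the preceding round. A direct comparison with $D$ would double the error bound in every round, whereas this comparison makes the errors add.
\end{enumerate}

\end{document}
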